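\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\title{Provable Feature Learning in Deep Networks\\ via Entropy Production}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that $L_2$-regularized continuous-time Langevin dynamics (CLD), run on all layers of a deep network at one fixed temperature, learns features and generalizes in polynomial time. The inputs are Gaussian in dimension $d$, and the labels are bounded and depend in an arbitrary way on $k$ hidden directions. The network is fully connected, with a first layer of fixed width at least $k$ and any number of polynomially wide layers above it. In time $O(d)$, the first layer recovers the whole staircase subspace of the target, and the test risk comes within any fixed $\varepsilon$ of the best risk on that subspace. For generic targets this is the Bayes risk. With a small readout initialization, the optimal order of $O(d)$ samples suffices. Under the standard parameterization a fixed polynomial number suffices, whereas gradient flow on a sufficiently wide network of the same form interpolates the data and does no better than a constant predictor. The proof uses the second law of thermodynamics twice: bounded entropy keeps the network nondegenerate, and bounded entropy production drives it off saddle points.
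\end{abstract}

\section{Introduction}

Tsipory et al.~\cite{source} recently showed that Langevin dynamics minimizes the training loss of a deep network while its weights wander far from their initial values. Their tool is the second law of thermodynamics: an event that is rare enough at initialization stays rare during training. This avoids the log-Sobolev constant, whose general estimates are exponentially large in the inverse temperature $\beta$.

Their theorem allows arbitrary labels, so it gives no bound on the test error, and it works by preserving the initial kernel. They leave open whether noisy training can be shown to learn features, and whether label structure permits a guarantee at $\beta=o(n)$, where $n$ is the sample size. That is the range in which Harel et al.~\cite{harel} bound the generalization gap.

We answer both questions for Gaussian multi-index models, the usual benchmark for feature learning. Existing guarantees for broad classes of such models train the layers in separate phases~\cite{abbe22,abbe23,damian,zhang25}, analyze an idealized population flow~\cite{bbp}, or allow time exponential in the dimension~\cite{mwe}. We analyze the stochastic differential equation of~\cite{source} as it stands, with no phases, projections or annealing.

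\paragraph{Main contributions.}
\begin{itemize}
\item We prove that CLD on a deep network learns every bounded staircase multi-index model in time $O(d)$, from $O(d)$ samples (Theorem~\ref{thm:main}). The link function need not be known, polynomial or continuous. To our knowledge, this is the first such guarantee for this class with all layers trained together.
\item We show that, under the standard parameterization, both noiseless versions of the same dynamics fail on the same network at large width (Proposition~\ref{prop:noiseless}).
\item We complement the rare-event argument of~\cite{source} with inequalities that turn small entropy production into first- and second-order optimality (Lemma~\ref{lem:key}). These certify properties that are absent at initialization.
\end{itemize}

\paragraph{Notation.}
We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator and $L^2$ norms, and $\|\cdot\|_*$ for the nuclear norm. The standard Gaussian law on $\R^r$ is $\gamma_r$, the quadratic Wasserstein distance is $\mathcal W_2$, and $P_V$ is the orthogonal projection onto $V$. A vector field $\xi$ acts on functions by $\xi F=\xi\cdot\nabla F$. Unnumbered constants $C$ depend only on the activation, the depth, the first-layer width and $k$. A subscript, as in $C_M$, marks a further dependence.

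\section{Key technical result: slope and curvature control via Fisher information}

Let $\pi\propto e^{-H}$ be a probability density with $H\in C^1$. The Fisher information of a law $q$ relative to $\pi$ is
\[
I(q\|\pi)=\E_q\Big|\nabla\ln\frac{dq}{d\pi}\Big|^2 .
\]
Split the variables as $\theta=(\omega,v)$, and let $\xi$ be a smooth vector field on an open subset of the $\omega$-space.

\begin{definition}[Invariant sets and regular functions]
A Borel set $\cG$ of values of $\omega$ is \emph{invariant} if $\xi$ and $\dv\xi$ are bounded on $\cG$, and every flow line of $\xi$ that meets $\cG$ exists and stays in $\cG$ for all times. A function of $\omega$ is \emph{regular} if it is bounded on $\cG$ and Lipschitz, with a common constant, along almost every flow line in $\cG$. We write $\E_\cG F=\E_q[F\mathbf 1_\cG]$, and $\|\cdot\|_\infty$ for the essential supremum on $\cG$.
\end{definition}

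\begin{lemma}[Slope and curvature inequalities]\label{lem:key}
Let $\cG$ be invariant, $I=I(q\|\pi)<\infty$ and $\E_\cG|\xi H|<\infty$. Let $a$ and $D$ be regular, and put
\[
e=\E_\cG\big|\E_q[\xi H-\dv\xi\mid\omega]-D\big| .
\]
Then
\begin{align}
\big|\E_\cG[aD-\xi a]\big|&\le\|a\|_\infty\big(\|\xi\|_\infty\sqrt I+e\big),\label{eq:slope}\\
-\E_\cG[a^2\,\xi D]&\le2\|\xi a\|_\infty^2+\|a\|_\infty^2\big(\|\xi\|_\infty^2I+\|D\|_\infty e\big).\label{eq:curv}
\end{align}
\end{lemma}

The proof is in App.~\ref{app:key}. One should think of $D$ as the slope of the energy along $\xi$ after $v$ has been averaged out. The first inequality limits the mass that $q$ puts on steep slopes, and the second limits its mass on regions of negative curvature. Neither requires $q$ to be close to $\pi$.

Fisher information was used as a measure of local stationarity by Balasubramanian et al.~\cite{bala}, and Liu et al.~\cite{liu} derived recovery guarantees from local stationarity. Inequality~\eqref{eq:curv} is a one-directional form of the integrated Bochner identity~\cite{bgl}.

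\section{Regularized Langevin dynamics}

For a loss $\cL\ge0$ of class $C^2$, the dynamics of~\cite{source} is
\begin{equation}\label{eq:cld}
d\theta_t=-\nabla\cL(\theta_t)\,dt-\beta^{-1}\Lambda\theta_t\,dt+\sqrt{2\beta^{-1}}\,d\mathbf B_t,
\qquad\theta_0\sim p_0=\mathcal N(0,\Lambda^{-1}),
\end{equation}
where $\mathbf B_t$ is a standard Brownian motion. The process does not explode, and $\pi\propto e^{-\beta\cL}p_0$ is stationary~\cite[App.~F]{source}. We observe it at an independent time $\tau$, uniform on a window $[t_0,t_0+T]$.

\begin{lemma}[Two consequences of the second law]\label{lem:second}
Let $q$ be the law of $\theta_\tau$, and let $\cL_0=\E_{p_0}\cL<\infty$. For every $t_0\ge0$,
\[
\KL(q\|p_0)\le\beta\cL_0,\qquad I(q\|\pi)\le\beta^2\cL_0/T .
\]
In particular, $q(\mathcal E)\le(\beta\cL_0+1)/\ln(1/p_0(\mathcal E))$ for every event $\mathcal E$.
\end{lemma}

Both bounds are known~\cite{harel,bala}. App.~\ref{app:key} recalls the short argument.

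\section{Model: deep neural network and multi-index data}\label{sec:model}

The network has $L\ge2$ hidden layers, of widths $m_1=r$ and $m_2=\dots=m_L=m$:
\[
\alpha^{(1)}=\phi(Wx),\qquad
\alpha^{(l)}=\phi\big(W^{(l)}\alpha^{(l-1)}+b^{(l)}\big)\quad(2\le l\le L),\qquad
f(\theta;x)=v^\top\alpha^{(L)} .
\]
All weights and biases are trained by~\eqref{eq:cld}. Given $n$ independent samples $(x_i,y_i)$, the training loss and test risk are
\[
\cL(\theta)=\frac1{2n}\sum_{i=1}^n\big(f(\theta;x_i)-y_i\big)^2,\qquad
\cR(\theta)=\frac12\E\big(f(\theta;x)-y\big)^2 .
\]

\paragraph{Weight initialization.}
All entries are independent centered Gaussians. Their variances are $1/d$ in $W$, $1/m_{l-1}$ in $W^{(l)}$, $1$ in $b^{(l)}$, and $\kappa^2/m$ in $v$. This determines $\Lambda$. The output scale $\kappa=1$ gives the standard parameterization.

\paragraph{Activation function.}
The following assumption covers $\tanh$, $\mathrm{erf}$ and $\arctan$.

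\begin{assumption}[Activation]
The function $\phi$ is bounded and strictly increasing, has four bounded continuous derivatives, and satisfies $\phi(0)=0$.
\end{assumption}

\paragraph{Data.}
We allow any bounded label, noisy or not, that sees only $k$ directions of the input.

\begin{assumption}[Multi-index model]
The input is $x\sim\gamma_d$. For an unknown $U\in\R^{k\times d}$ with orthonormal rows, the label $y\in[-1,1]$ is conditionally independent of $x$ given $\zeta=Ux$. The law of $(\zeta,y)$ does not depend on $d$.
\end{assumption}

\begin{definition}[Staircase subspace]
Let $V_0=\{0\}$. Let $V_{j+1}$ be the smallest subspace of $\R^k$ that contains $V_j$ and almost surely contains $\E[y\zeta\mid P_{V_j}\zeta]$. Put
\[
V_\star=V_k,\qquad\cR_\star=\tfrac12\E\big(y-\E[y\mid P_{V_\star}\zeta]\big)^2 .
\]
The model is a \emph{staircase} if $V_\star=\R^k$. In that case $\cR_\star$ is the Bayes risk.
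\end{definition}

This is the Gaussian form~\cite{dandi} of the merged-staircase property~\cite{abbe22}. An example is $y=k^{-1}\sum_{j\le k}\prod_{i\le j}\mathrm{sign}(\zeta_i)$.

Staircases are generic. Let $u=\E[y\zeta]$ and $A=\E[y(\zeta\zeta^\top-I_k)]$. Then $u\in V_1$, and $AV_j\subseteq V_{j+1}$ by the tower property. Hence the model is a staircase whenever $\det(u,Au,\dots,A^{k-1}u)\ne0$.

\section{Feature learning in deep networks under regularized CLD}

\begin{theorem}[Feature learning via regularized CLD]\label{thm:main}
Consider the model of Section~\ref{sec:model}. Fix the law of $(\zeta,y)$, the activation, $L\ge2$, $r\ge k$ and $\varepsilon\in(0,1)$. For every sufficiently large constant $C_1$ there is a constant $C_2$ with the following property. Suppose that $d\ge C_2$ and
\[
\beta=C_1d,\qquad\frac{C_2}{d}\le\kappa^2\le1,\qquad m\ge d^{10},\qquad
n\ge C_2\,d\,(\kappa^2d)^{4(r+k+5)},\qquad T\ge C_2d .
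\]
Let $t_0\ge0$, and let $\tau$ be uniform on $[t_0,t_0+T]$. Then, with probability at least $1-\varepsilon$ over the sample, the initialization, the noise and $\tau$:
\begin{enumerate}
\item every unit vector of $U^\top V_\star$ is within distance $\varepsilon$ of the row space of $W_\tau$;
\item $\cR(\theta_\tau)\le\cR_\star+\varepsilon$.
\end{enumerate}
\end{theorem}

Taking $\kappa^2=C_2/d$ gives $n=O(d)$. Taking $\kappa=1$ gives a polynomial sample size whose exponent depends on neither $\varepsilon$ nor the link. The proof is in App.~\ref{app:main}. The next statement, proved in App.~\ref{app:noiseless}, describes what happens when the noise is removed.

\begin{proposition}[Failure without noise]\label{prop:noiseless}
Consider the same network with $\kappa=1$.
\begin{enumerate}
\item Fix $\varepsilon>0$. Let $d$ be large, let $n$ be arbitrary, and let $m$ be large given $d$ and $n$. With probability at least $1-\varepsilon$, gradient flow $\dot\theta=-\nabla\cL$ converges to zero training loss, and $\cR(\theta_t)\ge\frac12\mathrm{Var}(y)-\varepsilon$ for all $t\ge0$.
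\item Every equilibrium of $\dot\theta=-\nabla\cL-\beta^{-1}\Lambda\theta$ satisfies $\sup_x|f(\theta;x)|\le C\beta^2/m$.
\end{enumerate}
\end{proposition}

\subsection{Proof outline}\label{sec:outline}

Separate the shape of the first layer from its orientation:
\[
G=WW^\top,\qquad Q=G^{-1/2}W,\qquad S=QU^\top,\qquad z=Qx .
\]
Let $\Omega$ collect the parameters of layers $2,\dots,L$, and let $\omega=(W,\Omega)$. Write $\psi(t)=\alpha^{(L)}/\sqrt m$, viewed as a function of $t=\alpha^{(1)}$. Then
\begin{equation}\label{eq:features}
f=w^\top\Psi(z),\qquad w=\sqrt m\,v,\qquad\Psi(z)=\psi\big(\phi(G^{1/2}z)\big).
\end{equation}

By Lemma~\ref{lem:second}, training can spend $O(\beta)=O(d)$ nats of relative entropy. This is enough to turn $Q$ towards $U$. It is too little to make $G$ degenerate, or to change the kernel of the wide layers. Therefore the upper layers remain able to approximate any fixed function of $z$ (App.~\ref{app:good}).

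Given $\omega$, the Gibbs law of $w$ is Gaussian. Integrating it out leaves a free energy $J(\omega)$. We construct vector fields $\xi_B$ that move $Q$ and fix $(G,\Omega)$. Along them, the first two derivatives of $J$ are uniformly close to those of $-\Phi(S)$, where
\[
\Phi(S)=\tfrac12\big\|\E[y\mid z]\big\|^2
\]
(App.~\ref{app:sample}). The fields slow down near perfect alignment, which makes these derivatives bounded even for discontinuous links.

Lemma~\ref{lem:key} now shows that $S$ is an approximate second-order stationary point for maximizing $\Phi$. A Hermite expansion shows that every exact such point captures $V_\star$ (App.~\ref{app:landscape}), and compactness finishes the argument.

\subsection{Analysis of the result}

\paragraph{Sample size.}
Order $d$ samples are needed to locate even one unknown direction from binary labels, so the dependence on $d$ is optimal at $\kappa^2=C_2/d$. A bounded nonconstant link has infinitely many nonzero Hermite coefficients. Rotation-invariant kernel methods with polynomially many samples fit only a bounded-degree part of the target~\cite{ghorbani}, so their sample exponent must grow as $\varepsilon\to0$.

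\paragraph{Temperature and width.}
Neither $\beta$ nor the required width grows with $n$. The theorem thus covers $\beta=o(n)$. The narrow first layer is where the learning happens, since the wide layers keep their kernel.

\paragraph{The role of noise.}
Noise sustains the random features of the wide layers against weight decay, and it keeps the rows of $W$ linearly independent. Proposition~\ref{prop:noiseless} compares dynamics at the same hyperparameters. It does not rule out noiseless methods with separately tuned learning rates or penalties.

\paragraph{Limitations.}
The constants come from compactness and may grow quickly with $r$ and $1/\varepsilon$. The theorem concerns Gaussian inputs, continuous time and a random stopping time. It says nothing about directions outside $V_\star$, which for an even link are all directions.

\section{Discussion}

\paragraph{Gradient methods for multi-index models.}
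Abbe et al.~\cite{abbe22} introduced the merged-staircase property on the hypercube. They proved it sufficient, for generic coefficients, under layer-wise training, and later extended the picture to higher leaps~\cite{abbe23}. Dandi et al.~\cite{dandi} showed that the subspaces $V_j$ govern which directions are picked up by a few large steps with a frozen readout. Other layer-wise guarantees appear in~\cite{damian,zhang25}. Analyses of essentially unmodified training treat particular targets, such as XOR~\cite{glasgow} and quartic single-index functions~\cite{mahankali}.

\paragraph{Comparison to Bietti, Bruna and Pillaud-Vivien.}
The closest work is~\cite{bbp}. It studies the population gradient flow of $\Phi$ on the Grassmannian, with the link fitted exactly at every instant, and it also covers higher leaps. The Hermite representation of $\Phi$ and the analysis of its critical points in Lemma~\ref{lem:landscape} follow their ideas. We add the passage to a finite network, a finite sample and unconstrained training of every layer.

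\paragraph{Langevin dynamics and Bayesian networks.}
Mean-field Langevin dynamics achieves nearly linear sample complexity without a staircase assumption, but its general time bounds are exponential in the effective dimension~\cite{suzuki,mwe}. Tiwary et al.~\cite{tiwary} prove functional inequalities for deep posteriors when all layers are wide. Lauditi et al.~\cite{lauditi} describe feature-learning posteriors by a saddle-point calculation. That a narrow layer restores feature learning to an otherwise infinitely wide Bayesian network was observed in~\cite{agrawal,aitchison}. Our result bounds the time that the dynamics needs to find the features, without proving that it mixes. Hitting-time bounds~\cite{zlc} are another way to obtain second-order guarantees without mixing.

\paragraph{Future work.}
The main open case is that of higher leaps, where the saddles of $\Phi$ are degenerate and the approximation error of the upper layers can no longer be treated as a small perturbation. It would also be useful to have explicit constants, a discrete-time version, and a result for a wide first layer.

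\appendix

\section{Entropy production inequalities}\label{app:key}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\sigma=\nabla\ln(dq/d\pi)$. The Lebesgue density of $q$ lies in $W^{1,1}_{\mathrm{loc}}$. Its derivative along $\xi$ is $q\,(\xi\cdot\sigma-\xi H)$, which is integrable over $\{\omega\in\cG\}$.

Let $F$ be regular, and let $\varphi_t$ be the flow of $\xi$. In $\E_\cG[F\circ\varphi_t]$, change variables by $\varphi_t$ and differentiate at $t=0$. Since $\varphi_t(\cG)=\cG$, there is no boundary term, and
\[
\E_\cG\big[\xi F-F(\xi H-\dv\xi)+F\,\xi\cdot\sigma\big]=0 .
\]
Conditioning the middle term on $\omega$ gives
\begin{equation}\label{eq:ibp}
\big|\E_\cG[\xi F-FD+F\,\xi\cdot\sigma]\big|\le\|F\|_\infty e .
\end{equation}
With $F=a$, the Cauchy--Schwarz inequality gives~\eqref{eq:slope}. With $F=a^2D$, completing the square gives
\begin{align*}
\E_\cG[a^2\xi D]
&\ge\E_\cG\big[(aD)^2-aD\,(2\xi a+a\,\xi\cdot\sigma)\big]-\|a\|_\infty^2\|D\|_\infty e\\
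&\ge-\E_\cG\big(\xi a+\tfrac12a\,\xi\cdot\sigma\big)^2-\|a\|_\infty^2\|D\|_\infty e ,
\end{align*}
which implies~\eqref{eq:curv}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
Let $p_t$ be the law of $\theta_t$. We use the entropy dissipation inequality for a conservative symmetric diffusion~\cite[Section~5.2]{bgl}:
\[
\KL(p_t\|\pi)+\beta^{-1}\int_0^tI(p_s\|\pi)\,ds\le\KL(p_0\|\pi).
\]
It extends from bounded initial densities to those of finite entropy by truncation and lower semicontinuity. With $Z=\E_{p_0}e^{-\beta\cL}\le1$, every law $p$ satisfies
\[
\KL(p\|\pi)=\KL(p\|p_0)+\beta\E_p\cL+\ln Z .
\]
Hence $\KL(p_t\|p_0)\le\beta\cL_0$ and $\int_0^\infty I(p_s\|\pi)\,ds\le\beta^2\cL_0$. Both functionals are convex in their first argument, so the bounds pass to $q$. The last claim follows by applying the data processing inequality to $\mathbf 1_{\mathcal E}$.
\end{proof}

\section{The population landscape}\label{app:landscape}

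Let $\mathbb B=\{S\in\R^{r\times k}:\|S\|\le1\}$. For $S\in\mathbb B$, let $(z,\zeta)$ be jointly Gaussian with standard marginals and $\E[z\zeta^\top]=S$. Put
\[
g(\zeta)=\E[y\mid\zeta],\qquad g_S(z)=\E[g(\zeta)\mid z],\qquad\Phi(S)=\tfrac12\|g_S\|^2 .
\]
For $B\in\R^{r\times k}$ with $|B|=1$, define a vector field on $\mathbb B$ by
\begin{equation}\label{eq:fieldS}
\xi_BS=(I_r-SS^\top)\,B\,(I_k-S^\top S).
\end{equation}
Its flow preserves $\{\|S\|<1\}$, because $\xi_B\ln\det(I_k-S^\top S)=-2\Tr\big(S^\top(I_r-SS^\top)B\big)$ is bounded.

\begin{lemma}[Regularity]\label{lem:reg}
For $0\le j\le3$, the map $(S,B)\mapsto\xi_B^jg_S\in L^2(\gamma_r)$ extends continuously from $\{\|S\|<1\}$ to $\mathbb B$, and its norm is at most $C$. Consequently $\xi_B^j\Phi$ is continuous and bounded by $C$.
\end{lemma}

\begin{proof}
Let $\|S\|<1$, and let $\Gamma$ be the covariance of $(z,\zeta)$. Direct multiplication shows
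\[
\Gamma^{-1}(z,\zeta)=\big((I_r-SS^\top)^{-1}(z-S\zeta),\ (I_k-S^\top S)^{-1}(\zeta-S^\top z)\big).
\]
The derivative of the joint log-density along $\xi_B$ is $\frac12(z,\zeta)^\top\Gamma^{-1}(\xi_B\Gamma)\Gamma^{-1}(z,\zeta)$ minus its mean. By~\eqref{eq:fieldS} both inverses cancel, and this derivative equals
\[
\ell=(z-S\zeta)^\top B(\zeta-S^\top z)+\Tr\big(B(I_k-S^\top S)S^\top\big).
\]
The law of $z$ does not depend on $S$. So for any polynomial $P(S,B,z,\zeta)$,
\[
\xi_B\E[gP\mid z]=\E[g\,(\xi_BP+P\ell)\mid z],
\]
where $\xi_B$ acts on the argument $S$ of $P$. By induction, $\xi_B^jg_S=\E[gP_j\mid z]$ for polynomials $P_j$. Since $|g|\le1$, the bound follows.

For continuity, write $\zeta=S^\top z+(I_k-S^\top S)^{1/2}\zeta'$ with $\zeta'\sim\gamma_k$ independent of $z$. If $g$ is continuous, dominated convergence applies on all of $\mathbb B$. A general $g$ is an $L^4(\gamma_k)$-limit of bounded continuous functions, and by H\"older's inequality the corresponding maps converge uniformly in $(S,B)$.
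\end{proof}

With $B$ uniform on the unit sphere, define the continuous function
\[
\Delta(S)=\E_B\big[(\xi_B\Phi)^2+(\xi_B^2\Phi)_+^3\big].
\]

\begin{lemma}[Second-order stationary points]\label{lem:landscape}
If $\Delta(S)=0$, then $(I_k-S^\top S)P_{V_\star}=0$ and $\frac12\E y^2-\Phi(S)\le\cR_\star$.
\end{lemma}

\begin{proof}
By continuity in $B$, we have $\xi_B\Phi=0$ and $\xi_B^2\Phi\le0$ for every $B$. Since $r\ge k$, we can write $S=\sum_{i=1}^ks_ie_iu_i^\top$ with orthonormal families $(e_i)$ and $(u_i)$ and with $s_i\in[0,1]$. Let $(\hat g_\nu)_{\nu\in\mathbb N^k}$ be the coefficients of $g$ in the orthonormal Hermite basis for the coordinates $u_i^\top\zeta$. Mehler's formula gives
\[
\Phi(S)=\frac12\sum_\nu\hat g_\nu^2\prod_is_i^{2\nu_i}.
\]
For $B=e_iu_i^\top$, the field $\xi_B$ acts as $(1-s_i^2)^2\partial_{s_i}$. When $s_i<1$, this remains valid by continuity if some other $s_j$ equal $1$.

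Let $\mathcal J=\{j:s_j=1\}$ and $V=\mathrm{span}\{u_j:j\in\mathcal J\}$. Fix $i\notin\mathcal J$. Let $E_i$ be the sum of $\hat g_\nu^2$ over the $\nu$ that have $\nu_i=1$ and are supported in $\mathcal J\cup\{i\}$. All terms of the series are nonnegative, so:
\begin{itemize}
\item if $0<s_i<1$, then $0=\partial_{s_i}\Phi\ge s_iE_i$;
\item if $s_i=0$, then $0\ge\xi_B^2\Phi=\partial_{s_i}^2\Phi\ge E_i$.
\end{itemize}
In both cases $E_i=0$, which says that $\E[y\,u_i^\top\zeta\mid P_V\zeta]=0$. Thus $\E[y\zeta\mid P_V\zeta]\in V$ almost surely.

If $V_j\subseteq V$, the tower property now gives $V_{j+1}\subseteq V$. Hence $V_\star\subseteq V$, which is the first claim. The second follows from
\[
2\Phi(S)\ge\|\E[y\mid P_V\zeta]\|^2\ge\|\E[y\mid P_{V_\star}\zeta]\|^2 .\qedhere
\]
\end{proof}

We next lift $\xi_B$ to the first layer. Let $d\ge r+k$, so that almost every $W$ has full rank and $\|S\|<1$. With $P^\perp=I_d-Q^\top Q$, set
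\[
\xi_BW=G^{1/2}(I_r-SS^\top)BUP^\perp,\qquad\xi_B\Omega=0 .
\]

\begin{lemma}[The lifted field]\label{lem:lift}
This field fixes $G$, moves $S$ according to~\eqref{eq:fieldS}, and satisfies
\[
\xi_B(Qx)=(I_r-SS^\top)B(Ux-S^\top Qx).
\]
Moreover $|\xi_B|^2\le\|G\|$ and $|\dv\xi_B|+|\xi_B\dv\xi_B|\le Cd$.
\end{lemma}

\begin{proof}
Since $P^\perp W^\top=0$, the matrix $G$ is fixed, and so $\xi_BQ=(I_r-SS^\top)BUP^\perp$. All claims except the last follow.

For the divergence, first consider $W\mapsto G^{1/2}B'UP^\perp$ with $B'$ constant. Fields of the form $W\mapsto AUP^\perp$ fix $G$, so the factor $G^{1/2}$ may be treated as constant. We have
\[
dP^\perp=-P^\perp\,dW^\top G^{-1}W-W^\top G^{-1}\,dW\,P^\perp .
\]
The first term contributes $-\langle G^{1/2}B'UP^\perp,G^{-1}W\rangle=0$ to the divergence. The second contributes $-(d-r)\Tr(B'S^\top)$. Letting $B'=(I_r-SS^\top)B$ depend on $S$ adds a polynomial in $(S,B)$ that does not involve $d$. Hence $\dv\xi_B$ is a polynomial in $(S,B)$ with coefficients $O(d)$, and so is $\xi_B\dv\xi_B$.
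\end{proof}

\section{Nondegeneracy at initialization}\label{app:good}

Let $\mathcal K$ be the closure of the cube $\phi(\R)^r$. Define kernels on $\mathcal K$ by $K^{(1)}(t,t')=t^\top t'/r$ and
\[
K^{(l)}(t,t')=\E\big[\phi(Z_l(t))\,\phi(Z_l(t'))\big],
\]
where $Z_l$ is a centered Gaussian process with covariance $1+K^{(l-1)}$. Put $K=K^{(L)}$.

\begin{lemma}[Universality]\label{lem:univ}
No nonzero finite signed measure $\mu$ on $\mathcal K$ satisfies $\iint K\,d\mu\,d\mu=0$. In particular, the functions $K(t,\cdot)$ span a dense subspace of $C(\mathcal K)$, and the Gram matrix of $K$ at distinct points is positive definite.
\end{lemma}

\begin{proof}
We use induction on $l\ge2$. Since $\E(Z_l(t)-Z_l(t'))^2\le C|t-t'|^2$, the process $Z_l$ has continuous paths. If $\iint K^{(l)}d\mu\,d\mu=0$, then $\int\phi(Z_l)\,d\mu=0$ almost surely. So $\int\phi(h)\,d\mu=0$ for every $h$ in the support of $Z_l$ in $C(\mathcal K)$.

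That support is the closure of the reproducing kernel Hilbert space of $1+K^{(l-1)}$~\cite[Lemma~5.1]{vv}. It contains all affine functions, directly for $l=2$ and by the induction hypothesis for $l>2$. For bounded nonconstant $\phi$, a finite signed measure that annihilates every $t\mapsto\phi(a^\top t+b)$ is zero~\cite[Theorem~5]{hornik}. Density follows from the Hahn--Banach theorem.
\end{proof}

\begin{lemma}[The wide layers]\label{lem:head}
Let $p\ge2r$ and $m\ge p^9$. With $p_0$-probability at least $1-e^{-p}$, all derivatives of $\psi$ of order at most $3$ have norm at most $C$ on $\mathcal K$. For each $\delta'>0$, outside a further event of probability at most $C_{\delta'}e^{-m/C_{\delta'}}$,
\[
\sup_{t,t'\in\mathcal K}\big|\psi(t)^\top\psi(t')-K(t,t')\big|\le\delta' .
\]
\end{lemma}

\begin{proof}
For $t\in\mathcal K$, let
\[
N_l(t)=1+\frac1{m_l}\sum_{1\le|\nu|\le4}|\partial^\nu_t\alpha^{(l)}|^2 ,
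\]
where $\nu$ runs over multi-indices. Then $N_1=2$. Condition on the layers below $l$. The neurons of layer $l$ are then i.i.d., and the derivatives of each preactivation are centered Gaussians of variance at most $N_{l-1}$. By the chain rule, $N_l-1$ is an average of $m$ i.i.d.\ variables, each bounded by a polynomial of degree $8$ in these Gaussians. Each has mean at most $CN_{l-1}^4$ and $L^p$ norm at most $Cp^4N_{l-1}^4$. The Marcinkiewicz--Zygmund inequality gives
\[
\|N_l(t)\|_{L^p}\le C\big(1+p^{9/2}m^{-1/2}\big)\|N_{l-1}(t)\|_{L^{4p}}^4 .
\]
Iterating over the $L$ layers yields $\|N_L(t)\|_{L^p}\le C$.

Morrey's inequality, applied to $u^\top\partial^\nu\psi$ for unit vectors $u$, gives
\[
\max_{|\nu|\le3}\sup_{\mathcal K}|\partial^\nu\psi|^2\le C\Big(\int_{\mathcal K}N_L(t)^r\,dt\Big)^{1/r}.
\]
By Minkowski's inequality the right side has $L^p$ norm at most $C$. Markov's inequality proves the first claim.

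For the second, fix $t,t'$. Given the lower layers, the empirical $2\times2$ kernel of layer $l$ is an average of $m$ bounded i.i.d.\ matrices. Their mean is a uniformly continuous function of the empirical kernel of layer $l-1$. Hoeffding's inequality, used once per layer, gives the claim at $(t,t')$. A union bound over a fixed finite net extends it to $\mathcal K^2$, because $\psi$ is $C$-Lipschitz and $K$ is continuous.
\end{proof}

Let $\mathcal F=\{g_S,\ \xi_Bg_S:S\in\mathbb B,\ |B|=1\}$. By Lemma~\ref{lem:reg}, it is compact in $L^2(\gamma_r)$.

\begin{lemma}[The good set]\label{lem:good}
For all $A,\delta>0$ there are $M,R\ge1$ such that the following holds for large $d$ and $m\ge d^{10}$. There is a Borel set $\cG$, defined through $(G,\Omega)$ alone, with $p_0(\cG^c)\le e^{-Ad}$, on which:
\begin{enumerate}
\item $M^{-1}I_r\preceq G\preceq MI_r$;
\item the derivatives of $\psi$ of order at most $3$ are bounded by $C$;
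\item for each $h\in\mathcal F$ there is $w$ with $|w|\le R$ and $\|h-w^\top\Psi\|\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under $p_0$, we have $d\Tr G\sim\chi^2_{rd}$, and $\det(dG)$ is a product of variables with laws $\chi^2_d,\dots,\chi^2_{d-r+1}$. The Chernoff bound for either tail of $\chi^2_j$ at $sj$ is $(se^{1-s})^{j/2}$. It bounds $\Tr G$ above and $\det G$ below by constants, outside an event of probability $e^{-Ad-2}$. This gives item 1.

Choose continuous compactly supported functions $h_1,\dots,h_N$ that form a $\delta/3$-net of $\mathcal F$. For $G$ as in item 1, extend
\[
t\mapsto h_i\big(G^{-1/2}\phi^{-1}(t)\big)
\]
by zero to $\mathcal K$. These functions are supported in a common compact subset of the open cube and depend continuously on $G$, so they form a compact subset of $C(\mathcal K)$. By Lemma~\ref{lem:univ}, each is uniformly within $\delta/3$ of one of finitely many sums $\sum_jc_jK(t_j,\cdot)$. Let $R'\ge1$ bound $\sum_j|c_j|$ over these sums.

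Apply Lemma~\ref{lem:head} with $p=Ad+2$ and $\delta'=\delta/(3R')$. Let $\cG$ be the intersection of its events with item 1. On $\cG$, the vector $w=\sum_jc_j\psi(t_j)$ satisfies item 3 with $R=CR'$. For large $d$, the three failure probabilities sum to at most $e^{-Ad}$.
\end{proof}

\section{The empirical free energy}\label{app:sample}

For $Q\in\R^{r\times d}$ with orthonormal rows, let $\mu_Q$ be the law of $(y,Ux,Qx)$, and let $\hat\mu_Q$ be its empirical version. Put
\[
\eta=\sup_Q\mathcal W_2(\hat\mu_Q,\mu_Q).
\]
The next lemma is a labeled version of known results on projection pursuit~\cite{bkn,mz}.

\begin{lemma}[All projections are typical]\label{lem:proj}
If $n\ge d\ge r+k$, then $\E\eta\le C(d/n)^{1/(r+k+5)}$.
\end{lemma}

\begin{proof}
By polar decomposition, $Q=SU+(I_r-SS^\top)^{1/2}O$, where $O$ has orthonormal rows that are orthogonal to those of $U$. So $(y,Ux,Qx)$ is a $2$-Lipschitz image of $(y,Ux,Ox)$. Let $Z_O$ be the $\mathcal W_2$ distance between the empirical and true laws of the latter triple. Its true law does not depend on $O$, and $\eta\le2\sup_OZ_O$.

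Condition on $(y_i,Ux_i)_{i\le n}$. Then $Z_O$ is an $n^{-1/2}$-Lipschitz function of the remaining Gaussian coordinates, and its conditional mean $\bar Z$ does not depend on $O$. For a law on $\R^j$ with bounded moment of order $j+5$, the empirical measure satisfies $\E\mathcal W_2^2\le Cn^{-2/(j+4)}$~\cite{hk}. Hence $\E\bar Z\le Cn^{-1/(r+k+5)}$.

If $X$ is the data matrix, then $|Z_O-Z_{O'}|\le|O-O'|\,\|X\|/\sqrt n$ and $\E\|X\|\le2\sqrt n$. Take a $\rho$-net of the admissible $O$, of size $(C/\rho)^{rd}$. Gaussian concentration gives
\[
\E\sup_OZ_O\le Cn^{-1/(r+k+5)}+C\sqrt{d\ln(C/\rho)/n}+2\rho .
\]
Choose $\rho=\sqrt{d/n}$.
\end{proof}

Let $\Sigma=\E[\Psi\Psi^\top]$ and $c=\E[y\Psi]$, with empirical versions $\hat\Sigma$ and $\hat c$. By~\eqref{eq:features},
\[
\cL=\frac1{2n}\sum_iy_i^2-w^\top\hat c+\frac12w^\top\hat\Sigma w ,
\]
and $w\sim\mathcal N(0,\kappa^2I_m)$ under $p_0$. Put $\lambda=1/(\beta\kappa^2)$. Then
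\begin{equation}\label{eq:gibbs}
\pi(dw\mid\omega)=\mathcal N\big((\hat\Sigma+\lambda)^{-1}\hat c,\ \beta^{-1}(\hat\Sigma+\lambda)^{-1}\big).
\end{equation}
Up to an additive constant, $-\beta^{-1}\ln\E_{p_0}[e^{-\beta\cL}\mid\omega]$ equals
\[
J(\omega)=-\frac12\hat c^\top(\hat\Sigma+\lambda)^{-1}\hat c+\frac1{2\beta}\ln\det(I_m+\hat\Sigma/\lambda).
\]
Differentiating under the integral gives $\xi_BJ=\E_\pi[\xi_B\cL\mid\omega]$.

\begin{lemma}[Comparison with the population landscape]\label{lem:compare}
Let $\omega\in\cG$, $\eta\le1$, $\kappa\le1$ and $\lambda\le\delta^2/R^2\le1$. Write $\xi=\xi_B$. Then $|\xi^j\hat c|+\|\xi^j\hat\Sigma\|_*\le C_M$ for $0\le j\le2$, and
\begin{align}
|\xi^jJ+\xi^j\Phi|&\le C\delta+C_M\eta\lambda^{-4}\qquad(j=1,2),\label{eq:Jphi}\\
\E_\pi\big[\|w^\top\Psi-g_S\|^2\mid\omega\big]&\le C\delta^2+C_M\eta\lambda^{-4}+C\beta^{-1/(2r)}.\label{eq:fit}
\end{align}
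\end{lemma}

\begin{proof}
\emph{Step 1: from the sample to the population.}
Let $j\le2$. By Lemma~\ref{lem:lift}, $\xi^j(y\Psi)$ and $\xi^j(\Psi\Psi^\top)$ are sums of boundedly many terms $F(y,z)P(\zeta,z)$. Here $P$ is a polynomial of degree at most $2$ with bounded coefficients. By Lemma~\ref{lem:good}, $F$ is $C_M$-bounded and $C_M$-Lipschitz, in the Euclidean or nuclear norm.

Couple $Y\sim\mu_Q$ and $\hat Y\sim\hat\mu_Q$ optimally. The norm of $(FP)(Y)-(FP)(\hat Y)$ is at most
\[
C_M\big(1+|Y|^2+|Y-\hat Y|\big)\,|Y-\hat Y| .
\]
Since $Y$ has a bounded fourth moment,
\begin{equation}\label{eq:close}
|\xi^j\hat c-\xi^jc|+\|\xi^j\hat\Sigma-\xi^j\Sigma\|_*\le C_M\eta .
\end{equation}
The population quantities are bounded by $C_M$, which gives the first claim.

Define $\bar J$ as $J$, with $(c,\Sigma)$ in place of $(\hat c,\hat\Sigma)$. Each term of $\xi^jJ$ contains at most three resolvents, each of norm at most $\lambda^{-1}$. Hence~\eqref{eq:close} and the resolvent identity give $|\xi^jJ-\xi^j\bar J|\le C_M\eta\lambda^{-4}$.

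\emph{Step 2: removing the ridge.}
Define $\mathcal A:L^2(\gamma_r)\to\R^m$ by $\mathcal Ah=\E[h(z)\Psi(z)]$. Then $\Sigma=\mathcal A\mathcal A^*$ and $c=\mathcal Ag_S$. The operator $\mathcal A$ depends only on $(G,\Omega)$, so it is constant along $\xi$. With $\Pi=\mathcal A^*(\Sigma+\lambda)^{-1}\mathcal A$,
\[
\xi\bar J=-\langle\xi g_S,\Pi g_S\rangle,\qquad
\xi^2\bar J=-\langle\xi^2g_S,\Pi g_S\rangle-\langle\xi g_S,\Pi\,\xi g_S\rangle .
\]
We have $0\preceq\Pi\preceq1$. For $h\in\mathcal F$, the variational formula for ridge regression gives
\[
\|h-\Pi h\|^2\le\langle h,h-\Pi h\rangle=\min_w\big(\|h-w^\top\Psi\|^2+\lambda|w|^2\big)\le2\delta^2 .
\]
By Lemma~\ref{lem:reg}, replacing $\Pi$ with the identity costs $C\delta$, with $C$ independent of $M$. This proves~\eqref{eq:Jphi}.

\emph{Step 3: the fit.}
By~\eqref{eq:gibbs} and~\eqref{eq:close}, the mean of $w^\top\Psi$ is within $C_M\eta\lambda^{-2}$ of $\Pi g_S$, which is within $2\delta$ of $g_S$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$. The variance of $w^\top\Psi$ is
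\[
\beta^{-1}\Tr\big(\Sigma(\hat\Sigma+\lambda)^{-1}\big)\le\sum_i\min(\beta^{-1},\kappa^2\sigma_i)+C_M\eta\lambda^{-2}.
\]
Cover $\mathcal K$ by $N$ balls of radius $CN^{-1/r}$, and project onto the span of the values of $\psi$ at their centers. Since $\psi$ is $C$-Lipschitz, this shows $\sum_{i>N}\sigma_i\le CN^{-2/r}$. Taking $N=\lceil\sqrt\beta\rceil$ proves~\eqref{eq:fit}.
\end{proof}

\section{Proof of feature learning under regularized CLD}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to prove the theorem with failure probability $4\varepsilon$ and excess risk $2\varepsilon$.

\emph{Step 1: choice of constants.}
Let $\mathcal S$ be the compact set of $S\in\mathbb B$ for which
\[
\|(I_k-S^\top S)P_{V_\star}\|\ge\varepsilon^2\qquad\text{or}\qquad\tfrac12\E y^2-\Phi(S)\ge\cR_\star+\varepsilon .
\]
By Lemma~\ref{lem:landscape} and continuity, $\Delta\ge\delta_0$ on $\mathcal S$ for some $\delta_0>0$ that does not depend on $d$. Let $\delta$ be a sufficiently small constant multiple of $\varepsilon\min(\varepsilon,\delta_0)$. Take any $C_1\ge1/\delta$, so that $d\le\delta\beta$.

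For every sample, $\cL_0\le\frac12(1+\sup\phi^2)$. Choose a constant $A$ with $(\beta\cL_0+1)/(Ad)\le\varepsilon$. Let $M$, $R$ and $\cG$ be given by Lemma~\ref{lem:good}.

Finally take $C_2$ large. Then $\lambda=1/(C_1\kappa^2d)\le\delta^2/R^2$. By Lemma~\ref{lem:proj} and the assumption on $n$,
\[
\E[\eta]\,\lambda^{-4}\le CC_1^4C_2^{-1/(r+k+5)} .
\]
So $C_M\eta\lambda^{-4}\le\delta$ and $\eta\le1$ with probability at least $1-\varepsilon$. Fix such a sample, and let $q$ be the law of $\theta_\tau$ given it. With $I=I(q\|\pi)$, Lemma~\ref{lem:second} gives
\begin{equation}\label{eq:budget}
q(\cG^c)\le\varepsilon,\qquad MI\le\delta\beta .
\end{equation}
Since $\KL(q\|p_0)<\infty$, the law $q$ has a finite second moment.

\emph{Step 2: the readout is close to equilibrium.}
The Gaussian law~\eqref{eq:gibbs} has covariance at most $\kappa^2I_m\preceq I_m$. For such a law, Talagrand's transport inequality and the log-Sobolev inequality bound $\mathcal W_2^2$ by the relative Fisher information~\cite{bgl}. We apply this given $\omega$, and use $\nabla_w=m^{-1/2}\nabla_v$. It follows that $(\omega,w)\sim q$ can be coupled with $w'\sim\pi(\cdot\mid\omega)$ so that
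\begin{equation}\label{eq:couple}
\E|w-w'|^2\le I/m\le\beta/m .
\end{equation}

Fix $B$, and let $\xi=\xi_B$. The flow of $\xi$ stays on a compact level set of $(G,\Omega)$, so $\cG$ is invariant. It also preserves the Gaussian prior term of $H$, so $\xi H=\beta\,\xi\cL$. Set
\[
D=\beta\,\xi J-\dv\xi .
\]
On $\cG$, the formula $\xi\cL=-w^\top\xi\hat c+\frac12w^\top(\xi\hat\Sigma)w$ and Lemma~\ref{lem:compare} show that $\E_\cG|\xi H|<\infty$, and that
\[
|\xi\cL(\omega,w)-\xi\cL(\omega,w')|\le C_M|w-w'|\big(1+|(\xi\hat\Sigma)w'|+|w-w'|\big).
\]
Given $\omega$, the mean of $w'$ has norm at most $C/\lambda\le C\beta$, and its covariance is at most $I_m$. Since $\|\xi\hat\Sigma\|_*\le C_M$, we get $\E[|(\xi\hat\Sigma)w'|^2\mid\omega]\le C_M\beta^2$. Recall that $\xi J=\E[\xi\cL(\omega,w')\mid\omega]$. For large $d$, the error in Lemma~\ref{lem:key} therefore satisfies
\[
e\le C_M\beta^2\sqrt{\beta/m}\le\delta ,
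\]
because $m\ge d^{10}$.

\emph{Step 3: slope and curvature.}
By~\eqref{eq:Jphi}, Lemma~\ref{lem:lift} and $d\le\delta\beta$, we have on $\cG$
\[
|D+\beta\,\xi\Phi|\le C\delta\beta,\qquad|\xi D+\beta\,\xi^2\Phi|\le C\delta\beta,\qquad|D|\le C\beta,\qquad|\xi|^2\le M .
\]
By Lemma~\ref{lem:reg}, both $a=\xi\Phi$ and $a=(\xi^2\Phi)_+$ are regular, with $|a|+|\xi a|\le C$. Apply~\eqref{eq:slope} to the first and~\eqref{eq:curv} to the second:
\begin{align*}
\beta\,\E_\cG(\xi\Phi)^2&\le C\big(\delta\beta+1+\sqrt{MI}+e\big),\\
\beta\,\E_\cG(\xi^2\Phi)_+^3&\le C\big(\delta\beta+1+MI+\beta e\big).
\end{align*}
By~\eqref{eq:budget} and $\delta\beta\ge1$, both right sides are at most $C\delta\beta$. Averaging over $B$ gives $\E_\cG\Delta(S)\le C\delta$, where $C$ does not depend on any choice made in Step 1. Hence
\[
q(\omega\in\cG,\ S\in\mathcal S)\le C\delta/\delta_0\le\varepsilon .
\]

\emph{Step 4: conclusion.}
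For a unit vector $u\in V_\star$, the squared distance from $U^\top u$ to the row space of $W$ is $u^\top(I_k-S^\top S)u$. This is below $\varepsilon^2$ when $S\notin\mathcal S$, which proves item 1.

Since $f=w^\top\Psi(z)$ and $g_S=\E[y\mid z]$,
\begin{equation}\label{eq:risk}
\cR(\theta)=\tfrac12\E y^2-\Phi(S)+\tfrac12\|w^\top\Psi-g_S\|^2 .
\end{equation}
By~\eqref{eq:fit}, \eqref{eq:couple} and $|\Psi|\le C$, the last term has $\E_\cG$-expectation at most $C\delta$ for large $d$. So the probability that $\omega\in\cG$ and this term exceeds $\varepsilon$ is at most $C\delta/\varepsilon\le\varepsilon$. Outside the four exceptional events, $\cR(\theta_\tau)\le\cR_\star+2\varepsilon$.
\end{proof}

\section{Failure of the noiseless dynamics}\label{app:noiseless}

\begin{proof}[Proof of Proposition~\ref{prop:noiseless}]
\emph{Item 1.}
This is the usual lazy-training argument. Condition on the sample and on $W_0$. The points $t_i=\phi(W_0x_i)$ are almost surely distinct. By Lemmas~\ref{lem:univ} and~\ref{lem:head}, there is $\vartheta>0$, independent of $m$, such that the $n\times m$ matrix with rows $\psi(t_i)$ has smallest singular value at least $2\vartheta$, with probability tending to one as $m\to\infty$.

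With probability tending to one, we also have $\|W^{(2)}\|\le C\sqrt m$ and $\|W^{(l)}\|\le C$ for $l\ge3$. The feature matrix is then Lipschitz in $\theta$ on the unit ball around $\theta_0$, with a constant independent of $m$. So its smallest singular value is at least $\vartheta$ on a ball whose radius does not depend on $m$. On that ball,
\[
|\nabla\cL|^2\ge|\nabla_v\cL|^2\ge\frac{2m\vartheta^2}{n}\,\cL,
\qquad\text{and so}\qquad
\frac d{dt}\sqrt\cL\le-\vartheta\sqrt{\frac m{2n}}\,|\dot\theta| .
\]
Since $\E\cL(\theta_0)\le C$, the path length inside the ball tends to zero in probability. The flow therefore never leaves the ball, $\cL(\theta_t)\to0$, and $\sup_t|W_t-W_0|\to0$ in probability.

By rotation invariance, $\E|S(W_0)|^2=rk/d$. The claim now follows from~\eqref{eq:risk}, the continuity of $\Phi$, and $\Phi(0)=\frac12(\E y)^2$.

\emph{Item 2.}
Write $f_i=f(\theta;x_i)$. Taking the inner product of the equilibrium equation for $v$ with $v$ gives
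\[
\frac m\beta|v|^2=\frac1n\sum_if_i(y_i-f_i)\le\frac14 .
\]
The middle expression is nonnegative, which implies $n^{-1}\sum_i(y_i-f_i)^2\le n^{-1}\sum_iy_i^2\le1$. The equilibrium equations for the last hidden layer then give
\[
|W^{(L)}|\le C\beta|v|/\sqrt{m_{L-1}},\qquad|b^{(L)}|\le C\beta|v| .
\]
Since $|\alpha^{(L-1)}|\le C\sqrt{m_{L-1}}$ and $\phi(0)=0$, we get $|\alpha^{(L)}|\le C\beta|v|$ for every input. Hence $|f|\le C\beta|v|^2\le C\beta^2/m$.
\end{proof}

\end{document}
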